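# Rescaled Errors in Federated Learning: A Short Proof of Convergence and Inconsistency

Claude

*Autonomous unpublished manuscript*

## Abstract

A round of the federated algorithm FedOpt can be read as a noisy step toward the fixed point of a contraction. The main theorem of Wang et al. (2021) bounds the mean-square distance to this point by a geometric term plus an $O(1/T)$ term. Its proof relies on a step-size lemma of Stich, which analyzes two phases separately and joins them through a case distinction. We give a direct proof: once the error is divided by the server learning rate, each round adds at most the noise variance to its second moment, and summing over rounds gives the bound. We also resolve a discrepancy in the original theorem, whose geometric term is stated with exponent $T$ but proved with exponent $T/2$. We prove both versions, the first with a constant logarithmic in the ratio of initial error to noise, and show that this constant cannot be made absolute.

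## 1 Introduction

In federated learning, clients train copies of a shared model on their own data, and a server combines the results [2]. The FedOpt framework [3] lets the clients and the server use different optimizers. Wang et al. [1] analyzed it by treating the work of each client as a random operator. Their main result, Theorem 1, says that the averaged operator has a unique fixed point $\widetilde x$, that $\widetilde x$ need not minimize the global objective, and that for some positive constant $c$,

$$
\mathbb E\|x^{(T)}-\widetilde x\|^2\le c\left(\frac{h^{T}R}{1-h}+\frac{V}{(1-h)^2\,T}\right). \tag{1}
$$

Here $h$ is the squared contraction factor, $V$ bounds the variance of one round, and $R$ is the initial squared error.

The proof in [1] derives a one-round recursion and passes it to Lemma 3 of Stich [4], which supplies the server learning rates and does most of the work. It arrives at $h^{T/2}$ in place of $h^T$. We therefore ask: *can the rate be read directly from the update rule, and which exponent is correct?* Our contributions are as follows.

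1. We prove the bound with $h^{T/2}$ and $c=16$ by one rescaling and one summation. No lemma on recursions is needed, and short horizons require no separate treatment.

2. From the same rescaling we prove (1) as printed, with a single schedule for all $T$ and $c=4+2\log\max\{1,R/V\}$.

3. We show that (1) is false if $c$ must be an absolute constant, whichever deterministic learning rates the server uses.

**Related Works.** The shortest earlier argument that we know for this type of bound is Lemma 3 of Khaled and Richtárik [5], a last-iterate version of Stich's lemma. Our learning rates are Stich's, apart from an index shift and his separate rule for short horizons. Telescoping with quadratic weights under $1/t$ learning rates is a known device [6, 7], and [4, 5] use it in their second phase. The inequality between consecutive learning rates that we use is Wainwright's step-size condition [8]. Our simplification is to run the weighted sum from the first round and to let the noise accumulate undamped throughout. Appendix B lists the steps that this removes.

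Recent general treatments of contractive stochastic approximation [9, 10] allow other norms and noise models, but their $O(1/T)$ bounds forget the initial error only polynomially. The mismatch between fixed points and minimizers was known before [1]; see [11, 12, 13].

## 2 Preliminaries

**Clients as Operators.** There are $M$ clients, with objectives $F_i:\mathbb R^d\to\mathbb R$ and weights $w_i\ge0$ summing to one. The global objective is $F=\sum_i w_iF_i$. Given a model $x$, client $i$ resets its optimizer, takes $\tau_i$ local steps, and returns a random vector $\mathcal A_i(x)$. We write

$$
\mathcal A=\sum_i w_i\mathcal A_i,\qquad \bar{\mathcal A}_i(x)=\mathbb E[\mathcal A_i(x)],\qquad \bar{\mathcal A}(x)=\mathbb E[\mathcal A(x)].
$$

As in the proof in [1], the random sources are independent across clients and are drawn afresh in each round.

**The Server Update.** From a given point $x^{(0)}$, FedOpt computes

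$$
x^{(t)}=(1-\alpha_t)\,x^{(t-1)}+\alpha_t\,\mathcal A(x^{(t-1)}),\qquad t\ge1. \tag{2}
$$

The theorem in [1] leaves the server learning rates $\alpha_t$ unspecified, and its proof uses the time-varying schedule of [4]. We give our schedule explicitly below.

## 3 Convergence and Inconsistency from One Rescaling

We use the two assumptions of [1], and need them only at the actual number of local steps $\tau_i$.

**Assumption 1 (Contraction).** For each $i$ there is $h_i\in(0,1)$ such that $\|\bar{\mathcal A}_i(x)-\bar{\mathcal A}_i(y)\|^2\le h_i\|x-y\|^2$ for all $x,y$.

**Assumption 2 (Variance).** There are $\sigma\ge0$ and $q_i>0$ such that $\mathbb E\|\mathcal A_i(x)-\bar{\mathcal A}_i(x)\|^2\le q_i\sigma^2$ for all $i$ and $x$.

The setting of [1] also has smooth, strongly convex objectives and unbiased stochastic gradients of variance at most $\sigma^2$. Our upper bounds do not use these conditions, and both of our examples satisfy them.

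Set

$$
h=\sum_i w_ih_i,\qquad V=\sigma^2\sum_i w_i^2q_i,\qquad \gamma=\frac{1-h}{2}.
$$

The server takes $m$ full steps and then decreases its learning rate:

$$
\alpha_t=\frac1{n_t},\qquad n_t=1+\gamma\,(t-m)_+, \tag{3}
$$

where $z_+=\max\{z,0\}$. In particular, $n_0=1$.

**Theorem 1 (Convergence and Inconsistency; Theorem 1 of [1]).** *Suppose that Assumptions 1 and 2 hold, and run (2) with the schedule (3).*

*(a) The operator $\bar{\mathcal A}$ is a contraction and has a unique fixed point $\widetilde x$. Write $R=\|x^{(0)}-\widetilde x\|^2$.*

*(b) For every $T\ge1$, the choice $m=\lceil T/2\rceil$ gives*

$$
\mathbb E\|x^{(T)}-\widetilde x\|^2\le h^{T/2}R+\frac{16\,V}{(1-h)^2\,T}.
$$

*(c) Let $\Lambda=\log\max\{1,R/V\}$ and $m=\lceil\Lambda/(1-h)\rceil$. If $V=0$, take $\Lambda=0$ and $m=\infty$ instead. Then, for all $T\ge1$,*

$$
\mathbb E\|x^{(T)}-\widetilde x\|^2\le h^{T}R+\frac{(4+2\Lambda)\,V}{(1-h)^2\,T}.
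$$

*(d) When the local objectives differ, $\widetilde x$ need not minimize $F$, even if all clients use the same optimizer and hyper-parameters.*

Part (b) implies the bound derived in the appendix of [1]. It replaces the constant $36$ by $16$ and removes the factor $32/(1-h)$ from the first term. Part (c) implies the printed bound (1). The proof is in Appendix A.

**The Rescaled Error Grows No Faster Than a Random Walk.** After (2) is multiplied by $n_t$, the fresh noise enters with coefficient one. The schedule (3) makes the conditional mean of $n_t(x^{(t)}-\widetilde x)$ no longer than the previous rescaled error. Hence $T$ rounds contribute at most $TV$ to the second moment. Since $n_T$ is of order $(1-h)T$, undoing the rescaling gives the $1/T$ term, just as for the variance of a sample mean.

**The Exponent $T$ Rules Out an Absolute Constant.** Keeping the full geometric rate requires learning rates close to one, while averaging out the noise requires small ones. A quadratic example shows that the server cannot do both at no cost.

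**Theorem 2.** *Let $j\ge1$ be an integer and $T=2^j$. There is a one-client quadratic problem in $\mathbb R^2$, with preconditioned SGD as client optimizer and with $h=1/2$, $V=1$, $R=2^{T-j}$, such that all deterministic $\alpha_1,\dots,\alpha_T\in\mathbb R$ give*

$$
\mathbb E\|x^{(T)}-\widetilde x\|^2\ge\frac4{j+4}.
$$

*On this problem, (1) therefore requires $c\ge 2^{j+1}/(3(j+4))$.*

Here $\Lambda=(2^j-j)\log2$, so $c$ must grow at least like $\Lambda/\log\Lambda$. The constant in Theorem 1(c) is thus optimal in the worst case up to a factor of order $\log\Lambda$. Theorem 2 is proved in Appendix C and plays no part in the proof of Theorem 1.

## 4 Conclusions

The convergence theorem for FedOpt follows from measuring the error in units of the server learning rate and summing the noise over rounds. This gives the exponent $T/2$ with an absolute constant, and the exponent $T$ with a logarithmic constant that cannot be replaced by an absolute one.

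## A Proof of Theorem 1

The only outside result we use is Banach's theorem: a contraction of $\mathbb R^d$ has exactly one fixed point.

**Part (a).** By convexity of the squared norm and Assumption 1,

$$
\|\bar{\mathcal A}(x)-\bar{\mathcal A}(y)\|^2\le\sum_i w_i\|\bar{\mathcal A}_i(x)-\bar{\mathcal A}_i(y)\|^2\le h\|x-y\|^2 .
$$

Since $h<1$, Banach's theorem applies.

**The Rescaling.** Put $e_t=x^{(t)}-\widetilde x$. Multiplying (2) by $n_t$ gives

$$
n_te_t=(n_t-1)\,e_{t-1}+\big(\mathcal A(x^{(t-1)})-\widetilde x\big).
$$

Condition on $x^{(t-1)}$. The variance of the right side is at most $V$, by Assumption 2 and the independence of the clients. By part (a), its mean has norm at most $(n_t-1+\sqrt h)\,\|e_{t-1}\|$.

For $t\le m$, this coefficient equals $\sqrt h\,n_{t-1}$, because $n_t=n_{t-1}=1$. For $t>m$, it is at most $n_t-\gamma=n_{t-1}$, because $\sqrt h\le(1+h)/2=1-\gamma$. The second moment $u_t=\mathbb E\|n_te_t\|^2$ therefore satisfies

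$$
u_0=R,\qquad u_t\le\begin{cases}h\,u_{t-1}+V,&t\le m,\\ u_{t-1}+V,&t>m.\end{cases} \tag{4}
$$

**Part (b).** By (4), $u_T\le h^mR+TV$. We have $n_T\ge1$ and $n_T\ge\gamma(T-m+1)\ge(1-h)T/4$, so

$$
\mathbb E\|e_T\|^2\le\frac{h^mR+TV}{n_T^2}\le h^{T/2}R+\frac{16\,V}{(1-h)^2\,T}.
$$

**Part (c).** If $V=0$, then (4) is already the claim. Otherwise $h^m\le e^{-(1-h)m}\le e^{-\Lambda}$, so $h^mR\le V$, and hence $h^{\min\{m,T\}}R\le h^TR+V$. Summing the noise of the first $m$ rounds in (4) as a geometric series gives

$$
u_T\le h^TR+V+\frac V{1-h}+(T-m)_+V\le h^TR+\frac{n_TV}{\gamma}.
$$

Since $\gamma m\le1+\Lambda/2$, we also have $\gamma T\le\gamma m+\gamma(T-m)_+\le(1+\Lambda/2)\,n_T$. Dividing the bound on $u_T$ by $n_T^2\ge1$ yields

$$
\mathbb E\|e_T\|^2\le h^TR+\frac{V}{\gamma n_T}\le h^TR+\frac{(4+2\Lambda)\,V}{(1-h)^2\,T}.
$$

**Part (d).** On $\mathbb R$, take equal weights, $F_1(x)=x^2/2$ and $F_2(x)=(x-1)^2$. Let each client take two exact gradient steps with learning rate $1/4$. Then $\mathcal A_1(x)=9x/16$ and $\mathcal A_2(x)=(x+3)/4$, so both assumptions hold, with $\sigma=0$. The average of these maps has fixed point $12/19$, whereas $F$ is minimized at $2/3$. $\qquad\blacksquare$

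## B Connection with Previous Proofs

The earlier proofs concern part (b). They start from a recursion

$$
r_t\le(1-a\alpha_t)\,r_{t-1}+V\alpha_t^2,\qquad \alpha_t\le1/b,\quad 0<a\le b, \tag{5}
$$

where $a=1-h$ and $b=1$ in [1]. Table 1 lists the steps used to solve it.

| Step | [1], through [4] | [5] | Theorem 1(b) |
|---|:-:|:-:|:-:|
| Telescoping with quadratic weights | yes | yes | yes |
| Separate schedule and proof for $T\le b/a$ | yes | yes | no |
| Geometric-series bound for the constant phase | yes | yes | no |
| Joining the two phase bounds using $T>b/a$ | yes | yes | no |
| Auxiliary sequence and sums of averaging weights | yes | no | no |

*Table 1: Steps in the proofs of the bound with exponent $T/2$.*

The saving does not come from any special structure of FedOpt. In (5), take $1/\alpha_t=n_t=b+\frac a2(t-m)_+$ with $m=\lceil T/2\rceil$. Since $n(n-a)\le(n-a/2)^2$, the same summation gives $n_T^2r_T\le(1-a/b)^mb^2r_0+TV$. As $n_T\ge\max\{b,aT/4\}$, it follows that

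$$
r_T\le(1-a/b)^{T/2}r_0+\frac{16\,V}{a^2T}.
$$

The price of the shorter argument is the constant $16$, where [5] obtains $9$.

Another route to such bounds is the generalized Chung lemma of Jiang et al. [14], which subtracts a comparison sequence from $r_t$ and shows that the difference contracts. One must then choose that sequence, verify a condition on its increments, and evaluate the remaining product. Inequality (4) needs no comparison sequence.

## C Proof of Theorem 2

The example is a damped planar rotation. Rotations are familiar hard instances for iterations of the form (2); see [15] for a recent use in the nonexpansive case.

**The Problem.** Let $F(x)=\|x\|^2/2$ on $\mathbb R^2$. The stochastic gradient is $x+\xi$, with $\xi$ uniform on $\{(\pm\sigma,0),(0,\pm\sigma)\}$. Let $S_0$ and $S_1$ be the reflections in the lines through the origin at angles $0$ and $\pi/8$, so that $S_1S_0$ is the rotation by $\pi/4$.

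The client takes two steps with learning rate one and the symmetric positive definite preconditioners $P_s=I-2^{-1/4}S_s$, for $s=0,1$. Step $s$ is

$$
y\mapsto y-P_s(y+\xi_s)=2^{-1/4}S_sy-P_s\xi_s .
$$

It multiplies squared distances by $2^{-1/2}$ and adds independent noise of variance $\frac{\sigma^2}{2}\operatorname{tr}P_s^2=(1+2^{-1/2})\sigma^2$. Writing $J$ for the rotation by $\pi/2$, we obtain

$$
\mathcal A(x)=\tfrac12(I+J)x+\zeta,\qquad \mathbb E\zeta=0,\qquad \mathbb E\|\zeta\|^2=(1+2^{-1/2})^2\sigma^2,
$$

where $\zeta$ does not depend on $x$. Choose $\sigma=(1+2^{-1/2})^{-1}$. Then $h=1/2$, $V=1$ and $\widetilde x=0$. Choose any $x^{(0)}$ with $\|x^{(0)}\|^2=2^{T-j}$.

**The Lower Bound.** Put $r_t=\mathbb E\|x^{(t)}\|^2$ and $\beta_t=\alpha_t/2$. The vectors $x$ and $Jx$ are orthogonal and have equal length, so (2) gives the identity

$$
r_t=\big[(1-\beta_t)^2+\beta_t^2\big]\,r_{t-1}+4\beta_t^2 .
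$$

The bracket is at least $1/2$. Hence every $r_t$ is positive, and $r_{T-j}\ge2^{-(T-j)}r_0=1$.

For the last $j$ rounds we use the usual inverse-variance estimate. By the Cauchy–Schwarz inequality,

$$
1=\big((1-\beta_t)+\beta_t\big)^2\le\big[(1-\beta_t)^2r_{t-1}+4\beta_t^2\big]\Big(\frac1{r_{t-1}}+\frac14\Big)\le r_t\Big(\frac1{r_{t-1}}+\frac14\Big).
$$

So $1/r_t$ increases by at most $1/4$ per round, and $1/r_T\le1+j/4$. This is the claimed lower bound.

Finally, the right side of (1) equals $c\,(2\cdot2^{-j}+4/T)=6c\cdot2^{-j}$. Comparing it with $4/(j+4)$ gives $c\ge2^{j+1}/(3(j+4))$. $\qquad\blacksquare$
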